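\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Range}{\operatorname{Range}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\qed}{\hfill$\Box$\medskip}

\title{Newton's Iteration on Fluctuating Data Climbs the Condition Number
into Ultrasingular Zeros}
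\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank-$r$ Newton's iteration computes a nonisolated semiregular zero from
empirical data with an error of the same order $\eps$ as the data error. We ask
what happens when the data are measured repeatedly and each computation starts
from the previous result. For independent errors in the right-hand side, we
prove that the results drift along the solution set by gradient ascent of the
condition number. Every ultrasingular zero on the boundary of a branch is a
trap. The nearby results are carried to such a zero in $(T+o(1))\,\eps^{-2}$
measurements, where $T$ is given by a differential equation, and the error then
exceeds $\eps^{2/3}$. In the cyclic-4 system and in defective eigenvalue
computation, almost half of the digits are lost from every real starting zero.
Geometrically, the iteration approximates the nearest point projection, yet the
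two drift in exactly opposite directions. One extra Jacobian evaluation per
measurement reverses the drift and, on a compact solution set, preserves the
accuracy for $e^{c/\eps^2}$ measurements.
\end{abstract}

\section{Introduction}

A regular isolated zero can be recomputed from fresh measurements indefinitely
without loss of accuracy, since Newton's iteration forgets its initial iterate.
At a nonisolated zero the iteration remembers where it started. We shall show
that this memory turns unbiased data errors into a systematic motion toward the
points where the method breaks down.

Consider an equation $f(x,y_*)=0$ whose data $y_*$ are known through an
approximation $y$. Zeng \cite{Zeng} introduced the rank-$r$ Newton's iteration
\begin{equation}\label{ni}
 x~\longmapsto~ x-f_x(x,y)_r^\dagger\,f(x,y),
\end{equation}
where $A_r^\dagger$ is the Moore-Penrose inverse of the best rank-$r$
approximation of $A$. It applies near a {\em semiregular} zero, where the
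solution set is a manifold whose dimension equals the nullity of the Jacobian.
For fixed $y$, the iteration converges to a point within $O(\|y-y_*\|)$ of the
exact solution set, even if the perturbed equation has no solution
\cite[Theorem 5.1]{Zeng}. The limit is roughly the nearest point to the initial
iterate \cite[\S 6]{Zeng}. The associated condition number is infinite at the
zeros that are not semiregular, which are called {\em ultrasingular}.

Measured data are often refreshed, and the previous result is then the obvious
initial iterate. This suggests a question that appears not to have been raised:
\begin{quote}\em
If independent measurements $y_k=y_*+\eps\,\xi_k$ of the same data keep
arriving and each computation starts from the preceding result, where do the
results go, and do they remain accurate?
\end{quote}

In this paper we answer the question for analytic systems of any shape. The
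answer is simplest for $f(x)=y$ with uncorrelated errors of equal variance. Let
$J$ be the Jacobian and let $\kappa=\|J^\dagger\|_F$ on the solution manifold.
After $t/\eps^2$ measurements, the result is within $O(\eps)$ in probability of
the solution $\phi(t)$ of
\begin{equation}\label{intro}
 \dot\phi~=~\tfrac12\grad\kappa^2(\phi)
\end{equation}
(Theorem~\ref{t:drift}). This holds whether one Newton step is taken per
measurement or the iteration is run to convergence. Near any ultrasingular zero
on the boundary of the manifold, the flow reaches the boundary in a finite time
$T$. We follow the iterates into the singularity and prove that the accuracy
$O(\eps)$ lasts for $(T+o(1))\,\eps^{-2}$ measurements, after which more than a
third of the digits are lost (Theorem~\ref{t:cap}). Exact nearest point
projection follows \eqref{intro} with the opposite sign
(Corollary~\ref{c:proj}). This observation leads to a modified iteration whose
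accuracy lasts exponentially long (Theorem~\ref{t:rev}). Errors in the
coefficients are covered as well.

Motion along a solution manifold caused by noise has been studied extensively
for gradient descent. Label noise is known to decrease the trace of the Hessian,
which is $\|J\|_F^2$ for least squares problems \cite{BGVV,DML}. Building on
Katzenberger \cite{Kat}, Li, Wang and Arora \cite{LWA} and Shalova, Schlichting
and Peletier \cite{SSP} derive limiting equations for general noisy gradient
methods. These are the closest earlier works, and the idea of a slow drift of
second order in the noise comes from that literature. Their limit theorems let
the step size tend to zero and describe the motion on the regular part of the
manifold. In comparison, \eqref{ni} takes full steps, its drift is governed by
$J^\dagger$, and our main theorem concerns the singular boundary. It requires
estimates that remain valid while the condition number grows like a power of
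$1/\eps$.

In robotics, pseudoinverse control is known not to return to its starting
configuration along closed paths \cite{KH,SY}. That effect comes from a
nonintegrable distribution. The drift found here occurs even for a single real
equation, where the distribution is integrable. Izmailov, Kurennoy and Solodov
\cite{IKS} prove that Newton-type methods with exact data converge to certain
critical solutions from starlike sets of initial points. That mechanism is also
different: with exact data, \eqref{ni} rests at every zero from which our
iterates depart.

\section{Preliminaries}

The Euclidean and spectral norms are denoted by $\|\cdot\|$, and the subscript
$F$ indicates the Frobenius norm or inner product. We write $A\asymp B$ if $A/B$
lies between two positive constants. Let $f(x,y)\in\R^m$ be real analytic for
$x$ in an open set $\Omega\subset\R^n$ and $y$ near $y_*$. Holomorphic systems
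are included by separating real and imaginary parts, which doubles the rank. Put
\[
 J(x)=f_x(x,y_*),\qquad E(x)=f_y(x,y_*),\qquad Z=\{x\in\Omega\mid f(x,y_*)=0\}.
\]
Fix $0<r<n$, and let $M$ be the set of semiregular zeros at which $\rank J=r$.
The rank of $J$ is constant on $Z$ near a semiregular zero
\cite[Lemma 3.3]{Zeng}. Thus $M$ is an analytic manifold, open in $Z$, with
tangent space $\cT_p=\ker J(p)$ and normal space $\cN_p=\Range J(p)^\top$. The
gradient on $M$ is denoted by $\grad$. We set
\[
 \partial M=(\overline M\cap\Omega)\setminus M,\qquad
 \nu(p)=\max\{1,\|J(p)^\dagger\|\}\quad\mbox{for } p\in M .
\]

The errors $\xi_0,\xi_1,\ldots$ are independent and identically distributed,
with
\[
 \Ex\,\xi_k=0,\qquad \Ex\,\xi_k\xi_k^\top=I,\qquad \|\xi_k\|\le R .
\]
Any other covariance can be absorbed into $f$. The $\sigma$-field generated by
$\xi_0,\ldots,\xi_{k-1}$ is $\cF_k$. In the lemmas, the positive constants $c$
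and $C$ and those implied by $O(\cdot)$ may depend on $f$, $R$ and a compact set
$K\subset\Omega$. They depend on {\em neither $\eps$ nor $\nu$}, and $K$ is
allowed to meet $\partial M$.

\begin{lemma}\label{l:svd}
Let $J$ be a matrix of rank $r$ and let $\nu\ge\|J^\dagger\|$. For
$\|A-J\|\le 1/(4\nu)$, the matrices $\nu^{-1}A_r^\dagger$, $A_r^\dagger A$ and
$AA_r^\dagger$ are analytic in $A$. Their derivatives of order $j\ge0$ are
bounded by $C_j\nu^j$, where $C_j$ is an absolute constant.
\end{lemma}

{\em Proof.}
By Weyl's inequality, $\nu\sigma_r(A)\ge\frac34$ and
$\nu\sigma_{r+1}(A)\le\frac14$. Hence the resolvent of
$H=\nu\left[\begin{smallmatrix}0&A\\A^\top&0\end{smallmatrix}\right]$ has norm
at most $4$ on the circle $|z|=\frac12$. On this circle the residue theorem gives
\begin{align*}
 \frac1{2\pi i}\oint(z-H)^{-1}\,dz&=
 \begin{bmatrix}I-AA_r^\dagger&0\\0&I-A_r^\dagger A\end{bmatrix},\\
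 \frac1{2\pi i}\oint z^{-1}(H-z)^{-1}\,dz&=
 \frac1\nu\begin{bmatrix}0&(A_r^\dagger)^\top\\A_r^\dagger&0\end{bmatrix}.
\end{align*}
The bounds follow by differentiating under the integral signs. \qed

\begin{lemma}\label{l:geo}
There is a $c>0$ such that the following hold for every $p\in M\cap K$ on the
ball $B_p$ with center $p$ and radius $c/\nu$, where $\nu=\nu(p)$.
\begin{itemize}
\item[\rm(i)] Every zero $q\in B_p$ belongs to $M$, and
$\frac12\nu\le\nu(q)\le2\nu$.
\item[\rm(ii)] Every $x\in B_p$ has a unique nearest zero $\pi(x)\in M$. The
mapping $\pi$ is analytic, with $\|D\pi\|\le C$ and $\|D^2\pi\|\le C\nu$. It
equals $p$ on $p+\cN_p$, and $D\pi(p)$ is the orthogonal projection onto $\cT_p$.
\item[\rm(iii)] For $j\le2$, the derivatives of order $j$ of $J^\dagger\circ\pi$
are $O(\nu^{1+j})$, and those of $(J^\dagger J)\circ\pi$ are $O(\nu^j)$.
\end{itemize}
Furthermore, every $p_*\in\partial M$ is an ultrasingular zero with
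$\rank J(p_*)<r$.
\end{lemma}

{\em Proof.}
Consider $g(z)=\nu J(p)^\dagger f(p+z/\nu,\,y_*)\in\cN_p$. Its derivative at $0$
is the orthogonal projection onto $\cN_p$, and its derivatives of each higher
order are bounded independently of $p$. By the Implicit Mapping Theorem, the
zeros of $g$ in a box of fixed size form the graph of an analytic mapping from a
ball in $\cT_p$ to $\cN_p$, with uniformly bounded derivatives.

This graph contains the rescaled zeros of $f$. It coincides with them near $0$,
since both sets are manifolds of dimension $n-r$ there. By analyticity, $f$
vanishes on the whole graph, so $\rank J\le r$ on it. If the box is small,
Weyl's inequality gives $\rank J\ge r$ and the bounds on $\nu(q)$. This proves
(i). Assertion (ii) is the tubular neighborhood theorem for the graph, scaled
back. Assertion (iii) follows from (ii) and Lemma~\ref{l:svd}.

If $\rank J(p_*)\ge r$, then $\nu$ is bounded on $M$ near $p_*$, and (i) puts
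$p_*$ in $M$. Hence $\rank J(p_*)<r$. The rank is therefore not constant on $Z$
near $p_*$, so $p_*$ is ultrasingular. \qed

Functions on $M$ will be extended to the balls $B_p$ by composition with $\pi$.
We also need a standard martingale inequality.

\begin{lemma}\label{l:mart}
Let $m_k$ be $\cF_{k+1}$-measurable with $\Ex[m_k\mid\cF_k]=0$. Assume
$m_k^2\le\chi\,\alpha_k$, where $\alpha_k$ is $\cF_k$-measurable and $\chi>0$ is
a constant. Then, for every $k_0$ and $z>0$, the probability that
$\sum_{k_0\le j<k}(m_j-\alpha_j)\ge z$ for some $k$ is at most $e^{-2z/\chi}$.
\end{lemma}

{\em Proof.}
Hoeffding's lemma gives $\Ex[e^{2m_k/\chi}\mid\cF_k]\le e^{2\alpha_k/\chi}$.
Apply the maximal inequality to the positive supermartingale
$\exp\big(\frac2\chi\sum_{k_0\le j<k}(m_j-\alpha_j)\big)$. \qed

\section{The drift field of a solution manifold}

We treat Newton's iteration and its modification together.

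\begin{definition}[Round]\label{d:round}
Fix $\tau\in[0,1]$. A {\em round} from $x$ with data $y$ consists of the step
\begin{equation}\label{first}
 x~\longmapsto~x-f_x(\tilde x,y)_r^\dagger\,f(x,y),\qquad
 \tilde x=x-\tau\,f_x(x,y)_r^\dagger\,f(x,y),
\end{equation}
followed by any number of steps \eqref{ni} with the same data. Starting from
$x_0=p_0\in M$, we let $x_{k+1}$ be the result of a round from $x_k$ with data
$y_k=y_*+\eps\xi_k$.
\end{definition}

The number of further steps may be zero or infinite, and it may be determined by
any measurable stopping criterion. {\em For $\tau=0$, a round is simply the
rank-$r$ Newton's iteration.}

On $M$ we define
\[
 W=J^\dagger E,\qquad \kappa=\|W\|_F .
\]
We shall see that $\eps\kappa$ is, to first order, the root mean square error of
a round. Thus $\kappa$ is the mean square form of the condition number
$\|J^\dagger\|\,\|E\|$ in \cite[Remark 5.3]{Zeng}. For $v\in\cT_p$, let $J_v$
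and $E_v$ be the derivatives of $J$ and $E$ in the direction $v$.

\begin{definition}[Drift Field]
Let $s$ and $a$ be the tangent vector fields on $M$ given by
\[
 \ip{s}{v}=-\ip{W}{J^\dagger J_vW}_F,\qquad
 \ip{a}{v}=\ip{W}{J^\dagger E_v}_F .
\]
The {\em drift field} is $b=(1-2\tau)\,s-a$. A {\em drift trajectory} is a
solution of $\dot\phi=b(\phi)$ in $M$.
\end{definition}

By Lemma~\ref{l:geo} we have $\|s\|\le C\nu^3$, $\|a\|\le C\nu^2$ and
$\|Db\|\le C\nu^4$.

We call the errors {\em balanced} at $p$ if $EE^\top$ maps $\Range J$ into
itself at $p$. This is automatic when $r=m$. It also holds when $EE^\top$ is a
multiple of $I$. Examples are errors in the right-hand side, where $E=-I$, and
errors in all the coefficients of polynomials with a common degree bound.

\begin{lemma}[Gradient Structure]\label{l:grad}
If the errors are balanced, then $s+a=\frac12\grad\kappa^2$. Hence
\[
 b=\tfrac12\grad\kappa^2-2a\quad\mbox{for }\tau=0,\qquad\quad
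 b=-\tfrac12\grad\kappa^2\quad\mbox{for }\tau=1 .
\]
If $E$ is constant, then $a=0$.
\end{lemma}

{\em Proof.}
The rank of $J$ is constant on $M$, so the Golub-Pereyra formula \cite{GP}
applies:
\[
 (J^\dagger)_v=-J^\dagger J_vJ^\dagger
 +J^\dagger J^{\dagger\top}J_v^\top(I-JJ^\dagger)
 +(I-J^\dagger J)J_v^\top J^{\dagger\top}J^\dagger .
\]
Substitute it into
$\frac12(\kappa^2)_v=\ip{W}{(J^\dagger)_vE}_F+\ip{a}{v}$. The first term
contributes $\ip{s}{v}$. The second contributes the trace of a product containing
$(I-JJ^\dagger)EE^\top J^{\dagger\top}$, which vanishes for balanced errors. The
third contributes zero because $(I-J^\dagger J)W=0$. \qed

\section{Drift theorem on semiregular zeros}

The first lemma is deterministic. It holds as long as $\eps\nu^2$ is small.

\begin{lemma}[One Round]\label{l:round}
Let $C_0=2+2R\max_K\|E\|$. There is a $c_0>0$ with the following property.
Assume
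\[
 x=p+w,\quad p\in M\cap K,\quad w\in\cN_p,\quad
 \|w\|\le C_0\eps\nu,\quad \eps\nu^2\le c_0,
\]
where $\nu=\nu(p)$. For $\|\xi\|\le R$, put $w_+=-\eps W(p)\xi$ and
$\tilde w=(1-\tau)w+\tau w_+$. Define $\Delta\in\cT_p$ by
\begin{equation}\label{Delta}
 \ip{\Delta}{v}=\big\langle w_+-w,~J^\dagger(J_v\tilde w+\eps E_v\xi)\big\rangle
 \qquad\mbox{for } v\in\cT_p .
\end{equation}
Then the round from $x$ with data $y=y_*+\eps\xi$ is well defined. Its result is
$x'=p'+w'$, where $p'=\pi(x')$, $\|w'\|\le C_0\eps\nu(p')$ and
\begin{equation}\label{round}
 w'=w_++O(\eps^2\nu^3),\qquad p'=p+\Delta+O(\eps^3\nu^5),\qquad
 \Delta=O(\eps^2\nu^3).
\end{equation}
\end{lemma}

{\em Proof.}
Write $\eta=\eps\nu^2$ and $Q=J^\dagger J$, with $J$ and $E$ evaluated at $p$.
Let $z$ and $\tilde z$ be within $5C_0\eps\nu$ of $p$, and let
$A=f_x(\tilde z,y)$. Then $\|A-J\|\le C\eps\nu$. For small $c_0$,
Lemma~\ref{l:svd} gives
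\begin{equation}\label{pert}
 \|A_r^\dagger-J^\dagger\|\le C\nu\eta,\qquad \|A_r^\dagger A-Q\|\le C\eta .
\end{equation}
Taylor's formula gives
\begin{equation}\label{taylor}
 f(z,y)=A(z-p)+\eps E\xi+O(\eps^2\nu^2),
\end{equation}
and consequently
\begin{equation}\label{step}
 A_r^\dagger f(z,y)=Q(z-p)-w_++O(\eps^2\nu^3).
\end{equation}
The estimates below keep all the points of the round within this distance of $p$.

By \eqref{step}, we have $\tilde x=p+\tilde w+O(\eps^2\nu^3)$, and the first
shift is $\delta_1=w_+-w+O(\eps^2\nu^3)$. Now let $A=f_x(\tilde x,y)$. The shift
$\delta_1$ lies in the range of the orthogonal projection $A_r^\dagger A$. For a
unit vector $v\in\cT_p$ we have $Jv=0$, so
\[
 \ip{\delta_1}{v}=\ip{\delta_1}{A_r^\dagger(A-J)v},\qquad
 (A-J)v=J_v\tilde w+\eps E_v\xi+O(\eps^2\nu^3).
\]
Together with \eqref{pert}, this yields
$(I-Q)\delta_1=\Delta+O(\eps^3\nu^5)$.

By \eqref{step} again, the second shift is $O(\eps^2\nu^3)$ if it is taken. The
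later shifts contract by the argument of \cite[Theorem 4.1]{Zeng}, as follows.
Let $z'=z+\delta$ be a step \eqref{ni}. Let $A$ and $A'$ be the Jacobians at $z$
and $z'$, and put $P=AA_r^\dagger$ and $P'=A'(A')_r^\dagger$. Then
\[
 f(z',y)=(I-P)f(z,y)+O(\|\delta\|^2).
\]
Since $\|(I-P)A\|=\sigma_{r+1}(A)\le\|A-J\|$, equation \eqref{taylor} gives
$(I-P)f(z,y)=O(\eps)$. By Lemma~\ref{l:svd},
\[
 \|(A')_r^\dagger(I-P)\|=\|(A')_r^\dagger(P'-P)\|\le C\nu^2\|\delta\| .
\]
Hence the next shift has norm at most
$C\eps\nu^2\|\delta\|+C\nu\|\delta\|^2\le\frac12\|\delta\|$. The shifts after the
first therefore have total length $O(\eps^2\nu^3)$. By \eqref{pert}, their
components in $\cT_p$ add up to $O(\eps^3\nu^5)$.

We have shown that $x'=p+\hat w+\hat\Delta$ with $\hat w\in\cN_p$,
$\hat\Delta\in\cT_p$ and
\[
 \hat w=w_++O(\eps^2\nu^3),\qquad \hat\Delta=\Delta+O(\eps^3\nu^5).
\]
The bound $\Delta=O(\eps^2\nu^3)$ is immediate from \eqref{Delta}. Since
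$\pi(p+\hat w)=p$, Lemma~\ref{l:geo}(ii) gives
\[
 \pi(x')=p+\hat\Delta+O\big(\nu\|\hat\Delta\|(\|\hat w\|+\|\hat\Delta\|)\big),
\]
and \eqref{round} follows. Finally,
$\|w'\|\le\eps\nu(R\|E\|+C\eta)\le\frac12C_0\eps\nu\le C_0\eps\nu(p')$. \qed

The conditional mean of $\Delta$ depends on the previous error through $w$. We
remove this dependence by a small change of position, as in the perturbed test
function method \cite{Kus}. Define $\Gamma_p(w)\in\cT_p$ by
$\ip{\Gamma_p(w)}{v}=\ip{w}{J^\dagger J_vw}$, and set
\[
 p_k=\pi(x_k),\qquad w_k=x_k-p_k,\qquad
 q_k=\pi\big(p_k-(1-\tau)\Gamma_{p_k}(w_k)\big).
\]
In particular, $q_0=p_0$.

\begin{lemma}[Recursion]\label{l:rec}
There is a $c>0$ such that the following holds for small $\eps$. As long as
$q_j\in K$ and $\eps\nu(q_j)^2\le c$ for all $j\le k$, the points $x_{k+1}$ and
$q_{k+1}$ are well defined and, with $\nu=\nu(q_k)$,
\begin{align}
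 q_{k+1}&=q_k+\eps^2\,b(q_k)+\mu_k+O(\eps^3\nu^5),\label{rec}\\
 x_{k+1}&=q_k-\eps W(q_k)\xi_k+O(\eps^2\nu^3),\label{pos}\\
 \dist(x_{k+1},Z)&=\eps\|W(q_k)\xi_k\|+O(\eps^2\nu^3).\label{err}
\end{align}
Here $\Ex[\mu_k\mid\cF_k]=0$ and $\|\mu_k\|\le C\eps^2\nu^3$.
\end{lemma}

{\em Proof.}
We apply Lemma~\ref{l:round} inductively on a compact neighborhood $K'$ of $K$.
Both $p_k$ and $q_k$ lie within $O(\eps^2\nu(p_{k-1})^3)=O(\sqrt\eps)$ of
$p_{k-1}$. So $p_k\in K'$, and $\nu(p_k)$ is within a factor $4$ of $\nu(q_k)$ by
Lemma~\ref{l:geo}(i). Thus the induction continues, and
$\|p_k-q_k\|\le C\eps^2\nu^3$. Equations \eqref{pos} and \eqref{err} follow from
\eqref{round} and $\|DW\|\le C\nu^2$.

The coefficients of the quadratic mapping $\Gamma_p$ are $O(\nu)$, and their
derivatives in $p$ are $O(\nu^2)$. Write $p=p_k$ and $w=w_k$. By \eqref{round}
and Lemma~\ref{l:geo}(ii),
\[
 q_{k+1}-q_k=G+O(\eps^3\nu^5),\qquad
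 G=\Delta+(1-\tau)\big(\Gamma_p(w)-\Gamma_p(w_+)\big).
\]
The terms quadratic in $w$ cancel in $G$, leaving
\[
 \ip{G}{v}=(2\tau-1)\ip{w_+}{J^\dagger J_vw_+}
 +\eps\ip{w_+}{J^\dagger E_v\xi_k}+(\mbox{terms linear in }\xi_k).
\]
Since $w_+=-\eps W\xi_k$, we obtain $\Ex[G\mid\cF_k]=\eps^2b(p_k)$. Put
$\mu_k=G-\eps^2b(p_k)$. Replacing $b(p_k)$ with $b(q_k)$ costs
$O(\eps^4\nu^7)$, which proves \eqref{rec}. \qed

\begin{theorem}[Drift Theorem]\label{t:drift}
Let $\phi:[0,T]\to M$ be the drift trajectory with $\phi(0)=p_0$. There are
constants $c,C>0$ such that, for small $\eps$ and $1\le\lambda\le c/\eps$, the
inequalities
\[
 \|x_k-\phi(k\eps^2)\|\le C\lambda\eps,\qquad \dist(x_k,Z)\le C\eps
 \qquad\mbox{for all } k\le T/\eps^2
\]
hold with probability at least $1-2n\,e^{-\lambda^2}$. The first inequality also
holds for $q_k$.
\end{theorem}

{\em Proof.}
Let $K$ be a compact neighborhood of $\phi([0,T])$ so small that
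$K\cap Z\subset M$ and $b$ is Lipschitz on $K$. Then $\nu$ is bounded on
$K\cap M$. Set $\mu_k=0$ once the sequence $q_k$ has left $K$.

Apply Lemma~\ref{l:mart} to each coordinate of $\pm\mu_k$, with
$\alpha_k=\lambda\eps^3$, $\chi=C\eps/\lambda$ and $z=\frac12C\lambda\eps$. With
the stated probability, $\|\sum_{j<k}\mu_j\|\le C\lambda\eps$ for all
$k\le T/\eps^2$. By \eqref{rec}, the deviations $d_k=\|q_k-\phi(k\eps^2)\|$ then
satisfy
\[
 d_k\le C\eps^2\sum_{j<k}d_j+C\lambda\eps
\]
up to and including the time of exit from $K$. Gronwall's inequality gives
$d_k\le C\lambda\eps$, which rules out an exit if $c$ is small. The assertions on
$x_k$ follow from \eqref{pos} and \eqref{err}. \qed

\begin{remark}[On errors that are not random]\em
For a single real equation $f(x)=y$ with $y_*=0$ and $\tau=0$, no randomness is
needed. On a compact part of $M$, formula \eqref{Delta} becomes
\[
 \Delta=-y_{k-1}(y_k-y_{k-1})\,s(p_k)+O(\eps^3),\qquad y_{-1}=0 .
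\]
So in round $k$ the point $p_k+\frac12y_{k-1}^2\,s(p_k)$ advances by
$\frac12(y_k-y_{k-1})^2s(p_k)+O(\eps^3)$. For {\em every} sequence with
$|y_k|\le R\eps$, Gronwall's inequality yields
\[
 x_k=\phi(t_k)+O(\eps),\qquad t_k=\tfrac12\sum_{j<k}(y_j-y_{j-1})^2,
\]
as long as $t_k\le T$ and $k=O(\eps^{-2})$. The data set the speed of the ascent,
but they cannot change its direction.
\end{remark}

\section{Capture theorem on ultrasingular zeros}

Throughout this section $\tau=0$, so every step is a step of \eqref{ni}.

\begin{definition}[Exposed Zero]
A point $p_*\in\partial M$ is {\em exposed} if $E(p_*)$ is surjective, and either
the errors are balanced on $M$ near $p_*$ or $\rank J(p_*)=r-1$.
\end{definition}

For errors in the right-hand side, or in all the coefficients of polynomials with
a common degree bound, {\em every} point of $\partial M$ is exposed. Nothing is
assumed about the type of the singularity.

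\begin{lemma}\label{l:loj}
Let $p_*$ be exposed. There are a ball $U$ centered at $p_*$, an exponent
$\theta\in[0,1)$, and functions $\rho\asymp1/\nu$ and $\beta\asymp1$ on
$M\cap U$ such that
\begin{equation}\label{loj}
 b=-\beta\rho^{-3}\big(\grad\rho+O(\rho)\big),\qquad
 c\,\rho^\theta\le\|\grad\rho\|\le C,\qquad \|D^2\rho\|\le C/\rho .
\end{equation}
Moreover, $\kappa\asymp\nu$ on $M\cap U$, and all points of $\partial M\cap U$
are exposed.
\end{lemma}

{\em Proof.}
The surjectivity of $E$ gives $\kappa\asymp\nu$. If the errors are balanced, take
$\rho=1/\kappa$ and $\beta=1$. The formula for $b$ then follows from
Lemma~\ref{l:grad} and $a=O(\nu^2)$.

If $\rank J(p_*)=r-1$, then $J^\dagger=\sigma_r^{-1}v_ru_r^\top+O(1)$ on $M$ near
$p_*$, where $u_r$ and $v_r$ are the $r$-th singular vectors. For a unit tangent
vector $v$,
\[
 \ip{s}{v}=-\|E^\top u_r\|^2\,\sigma_r^{-3}\,u_r^\top J_vv_r+O(\nu^2).
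\]
With $E$ replaced by $I$, the left-hand side becomes the derivative of
$\frac12\|J^\dagger\|_F^2$, by Lemma~\ref{l:grad}. So we take
$\rho=1/\|J^\dagger\|_F$ and $\beta=\|E^\top u_r\|^2$.

In both cases, the upper bounds on the derivatives of $\rho$ follow from
Lemma~\ref{l:geo}(iii). For the lower bound we use the \L ojasiewicz inequality
in the form of \cite[Theorem 3.1]{BDL}. It states the following. Let
$g:\R^n\to\R\cup\{+\infty\}$ be subanalytic and continuous on its closed domain,
and let $p_*$ be a critical point of $g$. Then there are $c>0$ and
$\theta\in[0,1)$ such that every limiting subgradient at a point $p$ near $p_*$
with $g(p)\ne g(p_*)$ has norm at least $c\,|g(p)-g(p_*)|^\theta$.

In a small closed ball about $p_*$, let $g=\rho$ on $M$ and $g=0$ on
$\partial M$, and let $g=+\infty$ everywhere else. This function is subanalytic.
It is continuous on its domain since $\nu\to\infty$ at $\partial M$. The point
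$p_*$ is a minimizer, and $\grad\rho(p)$ is a subgradient at each $p\in M$ inside
the ball. This gives the lower bound.

The last assertion holds because the rank of $J$ is lower semicontinuous and is
less than $r$ on $\partial M$. \qed

\begin{theorem}[Capture Theorem]\label{t:cap}
Let $p_*\in\partial M$ be exposed, and let $\theta$ be an exponent for which
\eqref{loj} holds.
\begin{itemize}
\item[\rm(i)] For every neighborhood $\Omega_1$ of $p_*$, there is a neighborhood
$\Omega_0$ of $p_*$ such that the drift trajectory from any $p_0\in M\cap\Omega_0$
stays in $\Omega_1$ and converges in finite time to an exposed point of
$\partial M$.
\item[\rm(ii)] Let $p_0$ be any point of $M$ whose drift trajectory converges to
$p_*$ as $t\uparrow T<\infty$. Let $L=L(\eps)$ satisfy $L\to\infty$ and
$\eps L^{2+\theta}\to0$ as $\eps\to0$. Let $k_\eps$ be the first index with
$\dist(x_k,Z)\ge L\eps$. Then
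\[
 \eps^2k_\eps\to T\qquad\mbox{and}\qquad x_{k_\eps}\to p_*
 \qquad\mbox{in probability as }\eps\to0 .
\]
\end{itemize}
In particular, {\rm(ii)} always applies to the threshold $L\eps=\eps^{2/3}$. If
$\theta=0$, it applies to $L\eps=\eps^\omega$ for every $\omega\in(\frac12,1)$.
\end{theorem}

{\em Proof.}
Write $\gamma=\|\grad\rho\|$ and $V=\rho^{1-\theta}$. Since $\rho/\gamma\le CV$
tends to zero at $p_*$, we may shrink $U$ so that the term $O(\rho)$ in
\eqref{loj} has norm at most $\gamma/8$.

(i) Along a trajectory in $U$, the relations \eqref{loj} give
\[
 \dot V\le-c\,\rho^{-3}\gamma,\qquad \|\dot\phi\|\le C\rho^{-3}\gamma,\qquad
 \rho^{-3}\gamma\ge c .
\]
So both the elapsed time and the length are at most $CV(p_0)$. If $p_0$ is close
to $p_*$, the trajectory cannot leave a small ball about $p_*$. Its maximal time
of existence is finite, and it has a limit. The limit is not in $M$, since
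otherwise the trajectory could be continued.

(ii) We follow the same \L ojasiewicz argument in the presence of noise; compare
\cite{Tad} for gradient methods with decreasing step sizes. Let $K$ be a compact
neighborhood of the closure of the whole trajectory, and assume $U\subset K$.
Take $T'<T$ close to $T$, a small $z>0$, and $k_0=\lfloor T'/\eps^2\rfloor$. The
constants $c$ and $C$ below are independent of $T'$ and $z$.

By Theorem~\ref{t:drift}, with probability tending to one, we have $k_\eps>k_0$
and $q_{k_0}=\phi(T')+o(1)$, and the hypotheses of Lemma~\ref{l:rec} hold up to
$k_0$. We work on this $\cF_{k_0}$-measurable event. Let $\Lambda$ be a large
constant to be chosen later. Let $k_1$ be the first $k\ge k_0$ at which
$q_k\notin U$ or $\rho(q_k)\le1/(\Lambda L)$.

{\em The decrease of $V$.}
For $k_0\le k<k_1$, evaluate $\rho$, $\gamma$ and $\beta$ at $q_k$, and put
$\eta=\eps\rho^{-2}$ and $h=\eps^2\beta\rho^{-3}$. Uniformly in $k$,
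\begin{equation}\label{small}
 \eta/\gamma~\le~C\eps\rho^{-2-\theta}~\le~C\eps(\Lambda L)^{2+\theta}~\to~0 .
\end{equation}
Thus Lemma~\ref{l:rec} applies, and its remainder is $O(h\eta)$. For small $\eps$,
\begin{equation}\label{move}
 q_{k+1}-q_k=-h(\grad\rho+e_k)+\mu_k,\qquad \|e_k\|\le\gamma/4,\qquad
 \|\mu_k\|\le Ch .
\end{equation}
The second order term in the Taylor expansion of $\rho$ is
$O(h^2/\rho)=O(h\eta^2)$. By \eqref{small}, it is at most $h\gamma^2/4$. Hence
\[
 \rho(q_{k+1})-\rho(q_k)\le-\tfrac12h\gamma^2+\ip{\grad\rho}{\mu_k}.
\]
Since $V$ is an increasing concave function of $\rho$, we obtain
\begin{equation}\label{dV}
 V(q_{k+1})-V(q_k)\le-2\alpha_k+m_k,
\end{equation}
where
\[
 \alpha_k=\tfrac14(1-\theta)\rho^{-\theta}h\gamma^2,\qquad
 m_k=(1-\theta)\rho^{-\theta}\ip{\grad\rho}{\mu_k}.
\]
The inequality $\gamma\ge c\rho^\theta$ implies
\begin{equation}\label{alpha}
 \alpha_k\ge c\,h\gamma\ge c'\eps^2,\qquad
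 m_k^2+\|\mu_k\|^2\le C\rho^{-\theta}h\,\alpha_k\le\sqrt\eps\,\alpha_k .
\end{equation}
The last step uses \eqref{small} and
$\rho^{-\theta}h\asymp(\eps\rho^{-2-\theta})\sqrt{\eps\eta}=o(\sqrt\eps)$.

{\em The approach to $p_*$.}
Set $\alpha_k$, $m_k$ and $\mu_k$ to zero for $k\ge k_1$. Apply
Lemma~\ref{l:mart} with $\chi=\sqrt\eps$ to $m_k$ and to the coordinates of
$\pm\mu_k$. Outside an event of probability at most $(2n+1)e^{-2z/\sqrt\eps}$,
inequality \eqref{dV} and $V\ge0$ give, for all $k$,
\[
 \sum_{k_0\le j<k}\alpha_j\le V(q_{k_0})+z,\qquad
 \Big\|\sum_{k_0\le j<k}\mu_j\Big\|\le C\big(V(q_{k_0})+z\big).
\]
By \eqref{move} and \eqref{alpha}, it follows that
\begin{equation}\label{conf}
 \eps^2(k-k_0)+\|q_k-q_{k_0}\|\le C\big(V(q_{k_0})+z\big)
 \qquad\mbox{for } k_0\le k\le k_1 .
\end{equation}
So $k_1$ is finite. If $T-T'$ and $z$ are small, then $q_{k_1}\in U$, and
therefore $\rho(q_{k_1})\le1/(\Lambda L)$.

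{\em The loss of accuracy.}
Call a round $k$ with $k_0\le k<k_1$ {\em late} if $\rho(q_k)\le2/(\Lambda L)$.
Each round changes $\rho$ by at most $Ch\le C(\eps\Lambda^2L^2)^2\rho$. On the
event just described, there are thus at least $N_\eps$ late rounds, for a
deterministic $N_\eps\to\infty$.

We have $\Ex\|W\xi\|^2=\kappa^2$ and $\|W\xi\|\le R\kappa$. So in each late round
the event $\|W(q_k)\xi_k\|\ge\kappa/2$ has conditional probability at least
$3/(4R^2)$. When it occurs, \eqref{err} gives
\[
 \dist(x_{k+1},Z)\ge\tfrac12\eps\kappa-C\eta\,\eps/\rho
 \ge c\,\eps/\rho\ge\tfrac12c\Lambda L\eps ,
\]
where $c$ is independent of $\Lambda$. Choose $\Lambda=2/c$. The probability that
$N_\eps$ late rounds all pass without this event is at most
$(1-3/(4R^2))^{N_\eps}$, which tends to zero.

Hence $k_0<k_\eps\le k_1$ with probability tending to one. By \eqref{conf} and
\eqref{pos},
\[
 |\eps^2k_\eps-T'|+\|x_{k_\eps}-\phi(T')\|\le C\big(V(\phi(T'))+z\big)+o(1).
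\]
As $T'\uparrow T$, we have $\phi(T')\to p_*$ and $V(\phi(T'))\to0$. Since $z$ is
arbitrary, (ii) follows. \qed

\begin{corollary}[Fate of a Trajectory]\label{c:fate}
For errors in the right-hand side, a drift trajectory that stays in a compact
subset of $\Omega$ either converges to a critical point of $\kappa$ on $M$ or
reaches an ultrasingular zero in finite time.
\end{corollary}

{\em Proof.}
If the trajectory accumulates on $\partial M$, apply Theorem~\ref{t:cap}(i).
Otherwise it stays in a compact subset of $M$. There it is a trajectory of an
analytic gradient field, and so it converges by \L ojasiewicz's theorem
\cite{Loj}. \qed

\section{A geometric interpretation}

Consider two nearby level curves of a function in the plane. Projecting back and
forth to the nearest point can only shorten the steps. It leads to the place
where the curves are closest, which is where the gradient is largest and the
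equation is best conditioned.

A projection arrives along a normal of the target curve. A Newton step departs
along a normal of the curve it starts from. To leading order, a Newton step is
therefore a projection run backward, and it leads to the place where the curves
are farthest apart. The two differ only by $O(\eps^2)$ in one round, but that is
the order of the drift itself. The same reversal holds in general.

\begin{corollary}[Drift of Exact Projection]\label{c:proj}
Assume $r=m$, and let $x_{k+1}$ be a zero of $f(\cdot,y_k)$ nearest to $x_k$,
chosen measurably. Then Theorem~\ref{t:drift} holds with
$b=-\frac12\grad\kappa^2$. If $E$ is constant, this is exactly the opposite of
the drift of Newton's iteration.
\end{corollary}

{\em Proof.}
It suffices to verify Lemma~\ref{l:round} with $\tau=1$ for the nearest zero
$x'$. Since $r=m$, Newton's iteration from $x$ converges to a zero of
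$f(\cdot,y)$. This zero is within $2C_0\eps\nu$ of $x$, and hence so is $x'$.

Put $A=f_x(x',y)$. By the Lagrange condition, $\delta=x'-x$ lies in the range of
$A^\dagger A$. So $(I-Q)\delta=O(\eps^2\nu^3)$ by \eqref{pert}. Equation
\eqref{step} with $z=\tilde z=x'$ gives $Q(x'-p)=w_++O(\eps^2\nu^3)$. Thus
$x'=p+w_++O(\eps^2\nu^3)$, and the computation of $\ip{\delta_1}{v}$ applies to
$\delta$ with $\tilde x=x'$ and $\tilde w=w_+$. \qed

\section{An algorithm for reversing the drift}

The drift can be avoided by always restarting from the same point, or by
isolating the zero with a fixed linear slice. Either remedy ties the computation
to one chosen zero, however ill-conditioned it may be. Corollary~\ref{c:proj}
suggests instead the round with $\tau=1$, which moves toward better zeros and
does not require the perturbed equation to be solvable.

\begin{itemize}
\item[] {\bf Algorithm 1: Updating a zero from a new measurement}
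\item[] Input: previous result $x$, new data $y$, rank $r$.
\begin{itemize}
\item calculate $\tilde x=x-f_x(x,y)_r^\dagger f(x,y)$
\item calculate $x'=x-f_x(\tilde x,y)_r^\dagger f(x,y)$
\item if desired, refine $x'$ by steps \eqref{ni}
\end{itemize}
\item[] Output: $x'$.
\end{itemize}

The extra cost is one Jacobian evaluation and one truncated solve per
measurement. Evaluating the derivative at a predicted point is a classical device
for raising the order of convergence, with $\tau=\frac12$ giving the midpoint
method \cite{Traub}. Here $\tau=\frac12$ cancels the field $s$, and $\tau=1$
reverses it.

\begin{theorem}[Reversal Theorem]\label{t:rev}
Let $\tau=1$, and assume the errors are balanced on $M$. Let $D\subset M$ be a
compact set containing $p_0$ in its interior, with $\kappa>\kappa(p_0)$ on its
boundary, both relative to $M$. Then there are $c,C>0$ such that, for small
$\eps$ and with probability at least $1-e^{-c/\eps^2}$,
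\[
 \dist(x_k,D)\le C\eps\qquad\mbox{for all } k\le e^{c/\eps^2}.
\]
If $Z$ is compact and $E$ is surjective on $\partial M$, such a set $D$ exists
for every $p_0\in M$.
\end{theorem}

{\em Proof.}
The function $\nu$ is bounded on $D$, so the steps of $q_k$ in $D$ are
$O(\eps^2)$. If the boundary of $D$ is empty, then $q_k$ never leaves $D$.
Otherwise put $F=\kappa^2$. By Sard's theorem and compactness, there are levels
\[
 F(p_0)<F_1<F_2<\min_{\partial D}F
\]
such that $[F_1,F_2]$ contains no critical value of $F$ on $D$. The sequence
$q_k$ cannot leave $D$ before the first index $k^*$ with $F(q_{k^*})>F_2$.

If $k<k^*$ and $F(q_k)\ge F_1$, then Lemma~\ref{l:grad} and \eqref{rec} give
\[
 F(q_{k+1})-F(q_k)\le-c_1\eps^2+m_k,\qquad
 m_k=\ip{\grad F(q_k)}{\mu_k}=O(\eps^2),
\]
for some $c_1>0$. Use the same definition of $m_k$ for all $k<k^*$, and set
$m_k=0$ afterward. Suppose $k^*$ is finite, and let $j-1$ be the last index
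before $k^*$ with $F(q_{j-1})<F_1$. Then
\[
 \sum_{j\le k<k^*}(m_k-c_1\eps^2)\ge\tfrac12(F_2-F_1).
\]
For each fixed $j$, Lemma~\ref{l:mart} with $\chi=C\eps^2$ bounds the probability
of such an inequality by $e^{-2c/\eps^2}$ for some $c>0$. Summing over
$j\le e^{c/\eps^2}$ and using \eqref{pos} proves the first assertion.

For the second, $\kappa\to\infty$ at $\partial M$. So
$D=\{p\in M\mid\kappa(p)\le\kappa(p_0)+1\}$ is compact and has the required
properties. \qed

\section{Case studies}

We work out two models from \cite[\S 8]{Zeng} in closed form, with real data,
errors in the right-hand side and $\tau=0$. In both, capture occurs from every
real semiregular zero. The figures below come from the formulas and not from
simulations.

\begin{example}[The cyclic-4 system]\em
The system
\[
 f(x)=\begin{pmatrix}x_1+x_2+x_3+x_4\\ x_1x_2+x_2x_3+x_3x_4+x_4x_1\\
 x_1x_2x_3+x_2x_3x_4+x_3x_4x_1+x_4x_1x_2\\ x_1x_2x_3x_4-1\end{pmatrix}
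\]
vanishes on the curves $(x_1,x_2,-x_1,-x_2)$ with $x_1x_2=\pm1$. On these curves
the second row of $J$ is zero, and the other rows are
\[
 (1,1,1,1),\qquad -(x_2^2,x_1^2,x_2^2,x_1^2),\qquad
 (x_1^{-1},x_2^{-1},-x_1^{-1},-x_2^{-1}).
\]
Let $u=x_1^2+x_2^2\ge2$. The zeros with $u>2$ are semiregular with $r=3$, and
those with $u=2$ are ultrasingular. The Gram matrix of the three rows gives
\[
 \kappa^2=\frac{u^2}{2(u^2-4)}+\frac1{2u},\qquad\mbox{while}\qquad
 \|\grad u\|^2=\frac{2(u^2-4)}u .
\]
The drift equation is therefore
\[
 \dot u=-\frac4{u^2-4}-\frac{u^2-4}{2u^3},
\]
and every trajectory reaches $u=2$ in finite time. There
$\|\grad(1/\kappa)\|\to\sqrt2$, so $\theta=0$ and almost half of the digits are
lost.

For the zero with $(x_1,x_2)\approx(0.8229,\,1.2152)$ computed in
\cite[Example 8.2]{Zeng}, we have $u\approx2.154$ and $T\approx0.012$. The limit
is $(1,1,-1,-1)$. At $\eps=10^{-3}$, the asymptotic lifetime $T/\eps^2$ is about
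twelve thousand measurements.
\end{example}

\begin{example}[Defective eigenvalues]\em
Let $\lambda_*$ be a real eigenvalue of a real matrix $A$, and let $S$ be a
nilpotent Jordan block. The model of \cite[\S 8.3]{Zeng} is
\[
 f(\lambda,X)=(A-\lambda I)X-XS,
\]
with $\lambda$ near $\lambda_*$. Put $\cL X=(A-\lambda_*I)X-XS$, so that
$Z=\{\lambda_*\}\times\ker\cL$. We treat $X$ as a vector with the Frobenius norm
and write $X_\perp$ for its component orthogonal to $\Range\cL$.

The Jacobian is $(\delta\lambda,\delta X)\mapsto\cL\,\delta X-\delta\lambda\,X$.
So a zero is semiregular exactly when $X_\perp\ne0$, and then $r=\rank\cL+1$. The
matrix $J^\dagger$ maps a residual $e$ to
\[
 \delta\lambda=-\frac{\ip{e}{X_\perp}}{\|X_\perp\|^2},\qquad
 \delta X=\cL^\dagger(e+\delta\lambda\,X).
\]
Since $\cL^\dagger X_\perp=0$, it follows that
\[
 \kappa^2=\|\cL^\dagger\|_F^2+\frac{1+\|\cL^\dagger X\|^2}{\|X_\perp\|^2}.
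\]
Euler's identity for homogeneous functions now gives, along a drift trajectory,
\[
 \frac d{dt}\|X\|^2=\ip{X}{\grad\kappa^2}=-\frac2{\|X_\perp\|^2}
 \le-\frac2{\|X\|^2}.
\]
By Corollary~\ref{c:fate}, every trajectory reaches an ultrasingular zero at a
time
\[
 T\le\tfrac14\|X_0\|^4,
\]
{\em whatever the matrix $A$ is}. The mapping $X\mapsto X_\perp$ is linear on
$\ker\cL$, so the gradient of $\|X_\perp\|$ is bounded away from zero on $M$, and
$\theta=0$.

The first row of $J^\dagger$ has norm $1/\|X_\perp\|\asymp\kappa$. Using this row
and \eqref{pos} in the last part of the proof of Theorem~\ref{t:cap}, we see that
almost half of the digits are lost in the eigenvalue itself.
\end{example}

\section{Conclusion}

The rank-$r$ Newton's iteration is accurate on each measurement, but restarting
it from its own results moves it systematically along the solution set. For
errors in the right-hand side, the motion is the gradient ascent of the condition
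number, and the ultrasingular zeros on the boundary attract it in finite time.
The time scale $\eps^{-2}$ makes the effect harmless for rounding errors in
double precision, but not for frequently refreshed data with a few correct
digits. Taking the first step of each round with the Jacobian at the predicted
point turns the ascent into a descent.

Two questions are left open. We do not know whether the error always approaches
$\eps^{1/2}$ when the exponent $\theta$ is positive. Nor do we know whether
capture persists for unbalanced errors when the rank drops by more than one.

\end{document}
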